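\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\eps}{\epsilon}
\newcommand{\accept}{\textsf{accept}}
\newcommand{\reject}{\textsf{reject}}
\newcommand{\inacc}{\textsf{inaccurate}}

\title{Optimal Augmented Closeness Testing\\ for Every Convex Prediction Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study closeness (two-sample) testing of discrete distributions $p$ and $q$ with an untrusted prediction about $p$. Aliakbarpour, Indyk, Rubinfeld, and Silwal found the sample complexity when the prediction places $p$ in a total variation ball. We find it when the prediction places $p$ in an \emph{arbitrary closed convex set}, up to universal constant factors in the sample sizes and the distance $\eps$, and an additive $O(1/\eps^2)$. The answer is one formula: the $2/3$-norm that governs identity testing, with each $p_i^2$ replaced by its posterior expectation under a least favorable prior. It follows that testing is equivalent to learning a flattening of $p$, and that a single weighted collision statistic is optimal for every convex model. Without convexity, this fails by a polynomial factor.

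The formula covers unequal sample sizes and contains the known bounds for identity, closeness, and augmented closeness testing. We use it to obtain tight bounds for predictions that are accurate in Wasserstein distance, for unknown mixtures of $k$ predictions, and for predictions of $k$ linear statistics. The main technical contribution is a lower bound method that allows arbitrary correlations between the probabilities of different elements.
\end{abstract}

\section{Introduction}
In closeness testing, we receive samples from two unknown distributions $p$ and $q$ over $[n]$, and must decide whether they are equal or $\eps$-far in total variation distance. This takes $\Theta(n^{2/3}/\eps^{4/3}+\sqrt n/\eps^2)$ samples~\cite{BFRSW,CDVV}. When $p$ is known, the problem is identity testing, and $\Theta(\sqrt n/\eps^2)$ samples are enough~\cite{Pan,VV}. Most applications lie between these cases: something is believed about $p$, but the belief may be wrong.

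Aliakbarpour, Indyk, Rubinfeld, and Silwal~\cite{AIRS} introduced \emph{augmented testing} for this situation. Their tester receives a distribution $\hat p$ and the claim that $\tv{p-\hat p}\le\alpha$. It may give up if the claim is false, but any verdict it gives must be correct. They showed that $\Theta(n^{2/3}\alpha^{1/3}/\eps^{4/3}+\sqrt n/\eps^2)$ samples are necessary and sufficient. Their algorithm uses $\hat p$ to \emph{flatten} $p$, which limits the influence of its heavy elements. They asked what happens under other measures of accuracy, and their experiments showed large savings even from predictions that are poor in total variation.

Changing the measure of accuracy is only one way in which predictions vary. We may hold many candidate distributions and believe that $p$ is a mixture of them. We may have a table of predicted marginals, or a predicted ranking of the elements by frequency. Two questions apply to all of these settings.
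\begin{quote}
\emph{How many samples does a given piece of untrusted knowledge save? Is flattening always the best way to use it?}
\end{quote}
We answer both questions for every convex form of knowledge.

\paragraph{Modeling the prediction.} We identify a prediction with the set $\CC$ of distributions for which it would be accurate. This set is convex for a ball around $\hat p$ in any norm, $f$-divergence, or transport distance. It is also convex for mixtures, moment constraints, rankings, and any conjunction of these.

\subsection{Our approach and problem formulation}
A \emph{prediction model} is a nonempty closed set $\CC$ of distributions over $[n]$. When $\CC$ is a total variation ball, the next definition is that of~\cite{AIRS}.

\begin{definition}[Augmented tester]
A \emph{$(\CC,\eps)$-augmented tester} draws samples from $p$ and $q$ and returns \accept, \reject, or \inacc. For all distributions $p$ and $q$ over $[n]$:
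\begin{itemize}
\item if $p\in\CC$, it returns \inacc\ with probability at most $0.1$;
\item if $p=q$, it returns \reject\ with probability at most $0.1$;
\item if $\tv{p-q}>\eps$, it returns \accept\ with probability at most $0.1$.
\end{itemize}
\end{definition}

The last two conditions apply whether or not $p\in\CC$. We allow $m$ samples from $p$ and $s\le m$ samples from $q$.

Our tester has a \emph{learning} stage and a \emph{testing} stage. The first uses $\CC$ and samples from $p$ to choose a \emph{flattening}, by which we mean a weight $\mu_i\ge0$ for each element. Elements of weight zero are discarded. The second checks these weights on fresh samples and estimates $\sum_{\mu_i>0}(p_i-q_i)^2/\mu_i$. It does not depend on $\CC$.

The cost of this approach is measured by the following quantity. A \emph{rate-$m$ sample} from $p$ consists of independent counts $X_i\sim\Poi(mp_i)$.

\begin{definition}\label{def:psi}
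Given a prior $\pi$ on $\CC$, draw $p\sim\pi$ and a rate-$m$ sample $X$ from $p$. Let $\bar p_i=\E[p_i\mid X]$ and $v_i=\E[p_i^2\mid X]$. Define
\[
\Psi_\CC(m,s,\eps)=\sup_\pi\ \E\sum_{i=1}^n\min\left\{\bar p_i,\ \Big(\frac{v_i}{s^2\eps}\Big)^{1/3}\right\}.
\]
\end{definition}

\subsection{Our results}
\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Let $\CC$ be any convex prediction model, and let $m\ge s\ge1/\eps^2$. Up to universal constant factors in $m$, $s$, and $\eps$, the following are equivalent:
\begin{enumerate}
\item There is a $(\CC,\eps)$-augmented tester that uses $m$ samples from $p$ and $s$ samples from $q$.
\item The two-stage tester above works with these numbers of samples.
\item $\Psi_\CC(m,s,\eps)\le\eps$.
\end{enumerate}
\end{theorem}

No constant depends on $n$ or $\CC$. For $\CC=\{p\}$ we have $v_i=p_i^2$. The third condition then says that $\|p\|_{2/3}=O(s\eps^2)$ after light elements of mass $O(\eps)$ are removed, which is the identity testing bound of Valiant and Valiant~\cite{VV}. For a general model, the same formula is applied to the posterior. The extra cost of closeness testing over identity testing comes from the posterior variance of the $p_i$'s.

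The theorem also says that testing requires learning. A tester returns only a verdict, yet its existence implies that a good flattening of all of $p$ can be learned at the same cost. This is special to convex models. Proposition~\ref{prop:nonconvex} gives a nonconvex model on which testing is quadratically cheaper than the formula predicts.

We evaluate the formula for several kinds of predictions.

\begin{theorem}[Informal version of Theorem~\ref{thm:apps}]
The sample complexities in Table~\ref{tab:main} are tight up to constant factors. For each model, we also determine the full trade-off between $m$ and $s$.
\end{theorem}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.7}
\caption{Sample complexity for $m=s$. The first three rows are for the worst-case prediction. The last row is for the best choice of statistics and their worst-case values.}\label{tab:main}
\begin{tabular}{|l|l|}
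\hline
Prediction & Sample complexity\\\hline
$\tv{p-\hat p}\le\alpha$ \cite{AIRS} & $\sqrt n/\eps^2+(n^2\alpha/\eps^4)^{1/3}$\\\hline
$W_1(p,\hat p)\le\alpha$ on a grid in $[0,1]^d$ & $\sqrt n/\eps^2+\min\{(n^2\alpha/\eps^4)^{d/(3d-1)},\ n^{2/3}/\eps^{4/3}\}$\\\hline
$p$ is a mixture of $k$ given distributions & $\sqrt n/\eps^2+(nk)^{1/3}/\eps^{4/3}$\\\hline
The values of $k$ linear statistics of $p$ & $\sqrt n/\eps^2+\min\{n/(\sqrt k\,\eps^2),\ n^{2/3}/\eps^{4/3}\}$\\\hline
\end{tabular}
\end{table}

Thus an unknown mixture of $\sqrt n$ arbitrary predictions still allows testing with $O(\sqrt n/\eps^2)$ samples. In contrast, $k$ exactly predicted statistics can be worth as little as $O(k)$ extra samples from $p$, however the statistics are designed.

\begin{remark}
A constant slack in $\eps$ is already present in~\cite{VV}. The assumption $s\ge1/\eps^2$ costs only a constant factor if $\eps$ is small and some member of $\CC$ has all probabilities at most $0.9$, since the tester must then detect the bias of a coin. Our general learner comes from a minimax theorem, and we do not bound its running time. For the models in Table~\ref{tab:main}, the weights are explicit.
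\end{remark}

\subsection{Related works}
Three lines of work are closest to ours.
\begin{itemize}
\item \emph{Augmented testing.} The model of~\cite{AIRS} has been extended to private testing~\cite{ABCR} and independence testing~\cite{AAS}. These works use a predicted distribution with an error bound in total variation. Kania et al.~\cite{KCKWB} study predictions in tests of a mean.
\item \emph{Flattening.} Diakonikolas and Kane~\cite{DK} introduced flattening, and combined it with the statistic of Chan et al.~\cite{CDVV}. Our testing stage is a weighted form of that method, with weights playing the role they have in~\cite{VV}. Its analysis is standard. Unequal sample sizes without predictions were studied in~\cite{BV,DK}. The expression in the third row of Table~\ref{tab:main} also appears in~\cite{DK}, for testing whether a distribution is constant on $k$ known intervals.
\item \emph{Instance-dependent bounds.} Diakonikolas and Kane~\cite{DK} and Lam-Weil, Carpentier, and Sriperumbudur~\cite{LCS} give closeness testers that adapt to the sorted probabilities of one distribution. The latter work matches its upper bound up to logarithmic factors. There, the shape of that distribution is promised under both hypotheses, and nothing is known about its labels.
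\end{itemize}

\paragraph{Lower bound techniques:} The usual hard instances for closeness testing place heavy elements independently or by a random permutation~\cite{Val,CDVV,DK,AIRS}. A general convex model need not contain such instances. We keep the random signs of Paninski~\cite{Pan} and the element-by-element information bound of~\cite{DK}, and we use Robbins's formula for Poisson posterior moments~\cite{Rob}. The new ingredients are a divergence bound for correlated priors (Lemma~\ref{lem:kl}) and a mixing argument that turns a hard prior for learning into a hard prior for testing (Lemma~\ref{lem:mix}).

\paragraph{Testing and learning:} Learning a statistic on part of the data is a common approach to two-sample testing~\cite{LXL}. Gerber and Polyanskiy~\cite{GP} relate testing and estimation for several specific classes. The requirement to remain correct when an assumption fails is shared with testable learning~\cite{RV}.

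\subsection{Notation and organization}
\paragraph{Notation:} Throughout, $\kappa=1/(s^2\eps)$ unless stated otherwise, and $u$ is the uniform distribution on $[n]$. Inequalities and products of vectors are coordinatewise. Rate-$m$ samples are defined in the same way for any nonnegative vector. The function $(x,v)\mapsto\min\{x,(\kappa v)^{1/3}\}$ is concave. Hence, by Jensen's inequality, conditioning on more information can only decrease the expectation in Definition~\ref{def:psi}. In particular, $\Psi_\CC$ is nonincreasing in $m$, as well as in $s$.

\paragraph{Organization:} Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:main} proves the characterization, and Section~\ref{sec:apps} applies it. Standard facts are stated in Appendix~\ref{sec:facts}.

\section{Overview of our proofs}\label{sec:overview}
\paragraph{Upper bound:} A flattening has three costs: the mass it discards, its total weight, and the variance of the resulting statistic. We add them to form a loss function. Under a prior, the best weight can be chosen separately for each element, and the resulting loss is the sum in Definition~\ref{def:psi} up to a factor of three. The minimax theorem gives one learner for all of $\CC$. Each cost can be checked from samples, so a false prediction does not cause a false verdict.

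\paragraph{Lower bound:} Take a random $r\in\CC$, and perturb $r_i$ by about $\pm a_i$ in opposite directions to obtain $p$ and $q$. We arrange that the pooled sample has the same law with or without the perturbation. All the information is then in which distribution each sample point came from. We show that element $i$ contributes at most $O(s^2a_i^4)\cdot\E[1/w_i]$ to the KL divergence, where $w_i$ is a posterior second moment of $r_i$. This holds for arbitrarily correlated $r$.

The difficulty is the reciprocal. A prior with large $\Psi$ has large posterior moments \emph{on average}, but we need them to be large \emph{almost always}. If the sample shows that even a small fraction of the elements are surely light, a tester can look for the perturbation on those elements.

Convexity removes this difficulty. We let $r$ be a mixture of the prior mean and infinitely many independent draws from the prior, giving the $l$-th draw weight about $l^{-5/4}$. Suppose the $i$-th summand of $\Psi$ equals $y$ with probability $\delta$ and is zero otherwise. The first draw for which it equals $y$ has index about $1/\delta$, and so has weight about $\delta^{5/4}$. This scales the second moment by $\delta^{5/2}$ and its cube root by $\delta^{5/6}$. Since $\delta^{5/6}y\ge\delta y$, element $i$ can hide a perturbation as large as its \emph{expected} contribution to $\Psi$. The same weights work for every $\delta$, so no logarithmic factor is lost.

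\section{Augmented closeness testing for convex models}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\CC$ be a prediction model, let $\eps\in(0,1/2]$, and let $m\ge s\ge1/\eps^2$ be integers.
\begin{enumerate}
\item[(a)] If $\Psi_\CC(m,s,\eps)\le\eps$, then Algorithm~1 is a $(\CC,500\eps)$-augmented tester that uses $O(m)$ samples from $p$ and $O(s)$ samples from $q$.
\item[(b)] If $\CC$ is convex and some $(\CC,\eps/8)$-augmented tester uses $m$ samples from $p$ and $s$ samples from $q$, then $\Psi_\CC(40m,10^5s,\eps)\le\eps$.
\end{enumerate}
\end{theorem}
We prove part (a) in Section~\ref{sec:ub} and part (b) in Section~\ref{sec:lb}.

\subsection{Upper bound for closeness testing}\label{sec:ub}
\subsubsection{Learning a flattening}
Define the loss of a flattening $\mu$ on a distribution $p$ by
\[
L(p,\mu)=\sum_{i:\,\mu_i=0}p_i+\sum_{i:\,\mu_i>0}\Big(\mu_i+\frac{\kappa p_i^2}{\mu_i^2}\Big).
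\]
A \emph{learner} is a randomized map from a rate-$m$ sample of $p$ to a flattening.

\begin{lemma}\label{lem:learn}
Every learner has $\sup_{p\in\CC}\E L(p,\mu)\ge\Psi_\CC(m,s,\eps)$. Some learner has $\sup_{p\in\CC}\E L(p,\mu)\le3\Psi_\CC(m,s,\eps)$, and all its nonzero weights are at least $\kappa$.
\end{lemma}
\begin{proof}
Fix a prior and a sample, and let $y_i=(\kappa v_i)^{1/3}$. The posterior cost of element $i$ is $\bar p_i$ if $\mu_i=0$. Otherwise it is $\mu_i+y_i^3/\mu_i^2\ge y_i$. This proves the first claim.

For the second, restrict each weight to the finite set $\{0\}\cup\{2^j\kappa: j\ge0,\ 2^j\kappa\le2\}$. If $\bar p_i\le y_i$, choose $\mu_i=0$. Otherwise $1\ge\bar p_i>y_i\ge(\kappa\bar p_i^2)^{1/3}$. This forces $\bar p_i>\kappa$, and hence $\kappa<y_i<1$. We can then choose an allowed $\mu_i\in[y_i,2y_i]$, at cost at most $3y_i$. So for every prior, some learner has expected loss at most $3\Psi_\CC$.

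The learners with these weights form a countable product of simplices, which is compact and convex. For a finitely supported prior, the expected loss is affine and continuous in the learner, because the loss is bounded. It is also affine in the prior. Fact~\ref{fact:minimax} gives one learner that works for all such priors, and in particular for every $p\in\CC$.
\end{proof}

\subsubsection{The algorithm}
Let $\tau=s\eps$ and $t=Ks$, where $K$ is a large absolute constant. For a flattening $\mu$ with support $A$, define
\[
F(p)=\frac{p([n]\setminus A)}{\eps}+\sum_{i\in A}\frac{p_i^2}{\tau^2\mu_i^2},
\qquad
\widehat F(X)=\sum_{i\notin A}\frac{X_i}{t\eps}+\sum_{i\in A}\frac{X_i(X_i-1)}{t^2\tau^2\mu_i^2}.
\]
Since $\kappa=\eps/\tau^2$, we have $L(p,\mu)=\sum_i\mu_i+\eps F(p)$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm 1.} Augmented closeness tester for the model $\CC$.
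\begin{enumerate}
\item Run the learner of Lemma~\ref{lem:learn} to obtain $\mu$. If $\sum_i\mu_i>60\eps$, return \inacc.
\item Draw fresh rate-$t$ samples $X$ from $p$ and $Y$ from $q$.
\item If $1+\widehat F(X)>100$, return \inacc.
\item If $1+\widehat F(Y)>300$, return \reject.
\item Let $Z=t^{-2}\sum_{i\in A}\big((X_i-Y_i)^2-X_i-Y_i\big)/\mu_i$. Return \accept\ if $Z\le\eps$, and \reject\ otherwise.
\end{enumerate}
\end{minipage}}
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We first fix $\mu$ and bound the errors of the estimates.

\paragraph{Concentration:} By Fact~\ref{fact:poi}, $\widehat F(X)$ has mean $F=F(p)$. We have $t\eps\ge K$, and $1/(t\mu_i)\le\tau/K$ for $i\in A$ because $\mu_i\ge\kappa$. Therefore
\[
\Var\,\widehat F(X)\le\frac FK+\frac{2F}{K^2}+\frac{4F^{3/2}}K\le\frac{7(1+F)^2}K .
\]
By Chebyshev's inequality, with probability at least $0.98$,
\begin{equation}\label{eq:F}
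\frac{1+\widehat F(X)}{1+F(p)}\in\Big[\frac12,\frac32\Big]
\qquad\text{and}\qquad
\frac{1+\widehat F(Y)}{1+F(q)}\in\Big[\frac12,\frac32\Big].
\end{equation}
On this event, Step 5 is reached only if $F(p)\le200$ and $F(q)\le600$. Whenever these two bounds hold, $\sum_{i\in A}(p_i+q_i)^2/\mu_i^2\le(40\tau)^2$. Then $Z$ has mean $D=\sum_{i\in A}(p_i-q_i)^2/\mu_i$, and
\begin{equation}\label{eq:Z}
\Var\,Z=\sum_{i\in A}\frac{2(p_i+q_i)^2}{t^2\mu_i^2}+\sum_{i\in A}\frac{4(p_i+q_i)(p_i-q_i)^2}{t\mu_i^2}
\le\frac{3200\eps^2}{K^2}+\frac{160\eps D}K .
\end{equation}

\paragraph{Proof of correctness:} Suppose $p\in\CC$. By Lemma~\ref{lem:learn} and Markov's inequality, $L(p,\mu)\le60\eps$ with probability at least $0.95$. In that case Step 1 is passed and $F(p)\le60$, so Step 3 is passed on the event~\eqref{eq:F}.

Suppose $p=q$. On the event~\eqref{eq:F}, passing Step 3 implies passing Step 4. Since $D=0$, Equation~\eqref{eq:Z} shows that Step 5 adds at most $0.01$ to the probability of rejecting.

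Suppose $\tv{p-q}>500\eps$. If Step 5 is reached on the event~\eqref{eq:F}, the elements outside $A$ contribute at most $800\eps$ to $\|p-q\|_1$. So those in $A$ contribute more than $200\eps$. By Cauchy--Schwarz, $D\ge(200\eps)^2/(60\eps)>2\eps$. Equation~\eqref{eq:Z} then gives $\Pr[Z\le\eps]\le0.01$.

\paragraph{Analysis of sample complexity:} The expected numbers of samples from $p$ and $q$ are $m+t$ and $t$. Stop and return \inacc\ if either exceeds $200$ times its expectation. This happens with probability at most $0.01$, so all three error probabilities remain below $0.1$.
\end{proof}

\subsection{Lower bound for closeness testing}\label{sec:lb}
\subsubsection{Indistinguishability for correlated priors}
\begin{lemma}\label{lem:kl}
Let $m'\ge s'>0$ and $t=m'+s'$. Let $x$ be a fixed distribution, and let $a$ be a fixed vector with $0\le a\le x$ and $s'a_i^2\le x_i$ for all $i$. Let $r$ be any random distribution with $r\ge x/2$, and let $\sigma\in\{\pm1\}^n$ be uniform and independent of $r$. Put
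\[
P=r+\frac{s'}{2m'}\,\sigma a,\qquad Q=r-\frac12\,\sigma a .
\]
Let $\mathcal D_0$ be the joint law of a rate-$m'$ sample and a rate-$s'$ sample from $r$. Let $\mathcal D_1$ be the joint law of a rate-$m'$ sample from $P$ and a rate-$s'$ sample from $Q$. If $H$ is a rate-$t$ sample from $r-x/2$, then
\[
\KL(\mathcal D_1\,\|\,\mathcal D_0)\le\frac{s'^2}4\sum_{i:\,a_i>0}a_i^4\ \E\left[\frac1{\E[r_i^2\mid H]}\right].
\]
\end{lemma}
\begin{proof}
Let $\theta=s'/t\le1/2$. We generate the pooled sample first. We then \emph{mark} the points that belong to the second sample.

Draw $H$, and independently draw a rate-$t$ sample $G$ from $x/2$. Element $i$ has $N_i=G_i+H_i$ points. Under $\mathcal D_0$, mark each point independently with probability $\theta$. Under $\mathcal D_1$, do the same, except that a point of $G$ at element $i$ is marked with probability $\theta(1-\sigma_ia_i/x_i)$. The marked and unmarked points at $i$ then have rates $s'Q_i$ and $m'P_i$, as required. List the points at $i$ in random order, and let $c_i\in\{0,1\}^{N_i}$ record their marks. It suffices to bound the divergence between the two laws of $(N,c)$.

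\paragraph{Reduction to one element:} The law of $N$ is the same in both cases. Under $\mathcal D_0$, the marks are i.i.d.\ given $N$. By the chain rule, the divergence equals
\[
\sum_i\E\,\KL\big(\mathrm{law}(c_i\mid N,c_{<i})\ \big\|\ \mathrm{Ber}(\theta)^{\otimes N_i}\big),
\]
where the laws and expectations are under $\mathcal D_1$. By convexity, the $i$-th term does not decrease if we also condition on $H_{-i}=(H_j)_{j\ne i}$. The variables $(N_j,c_j)_{j\ne i}$ are generated from $H_{-i}$ using independent randomness, so they can then be dropped from the conditioning. Since $\KL\le\chi^2$, the $i$-th term is at most
\[
\E\,\chi^2\big(\mathrm{law}(c_i\mid N_i,H_{-i})\ \big\|\ \mathrm{Ber}(\theta)^{\otimes N_i}\big).
\]
This is zero if $a_i=0$, so assume $a_i>0$.

\paragraph{Computing the divergence:} Condition on $H_{-i}$. Write
\[
\lambda=tr_i,\qquad b=\frac{ta_i}2\sqrt{s'/m'},\qquad f(j)=\E[e^{-\lambda}\lambda^j\mid H_{-i}].
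\]
Given $r$, $\sigma_i$, and $N_i$, each point at $i$ is marked independently with probability $\theta(1-\sigma_ia_i/(2r_i))$. The likelihood ratio of $c_i$ against $\mathrm{Ber}(\theta)^{\otimes N_i}$ is thus
\[
\prod_{j=1}^{N_i}\Big(1+\frac{\sigma_ib}\lambda\,\xi_j\Big),\qquad\text{where }\xi_j=\frac{\theta-c_{ij}}{\sqrt{\theta(1-\theta)}} .
\]
The products of distinct $\xi_j$'s are orthonormal under $\mathrm{Ber}(\theta)^{\otimes N_i}$. The sign $\sigma_i$ is independent of $(r,N_i,H_{-i})$, so averaging over it removes the terms of odd degree. Bayes' rule gives $\E[\lambda^k\mid N_i,H_{-i}]=f(N_i+k)/f(N_i)$ for every integer $k\ge-N_i$. Hence
\[
\chi^2=\sum_{k=2,4,\dots}\binom{N_i}k\,b^{2k}\Big(\frac{f(N_i-k)}{f(N_i)}\Big)^2 .
\]
The count $N_i$ equals $j+k$ with probability $f(j+k)/(j+k)!$. Averaging over it gives
\begin{equation}\label{eq:chi}
\sum_{k=2,4,\dots}\frac{b^{2k}}{k!}\sum_{j\ge0}\frac{f(j)}{j!}\cdot\frac{f(j)}{f(j+k)}
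=\sum_{k=2,4,\dots}\frac1{k!}\ \E\left[\frac{b^{2k}}{\E[\lambda^k\mid N_i,H_{-i}]}\ \middle|\ H_{-i}\right].
\end{equation}
Since $t\le2m'$, we have $b^2\le ts'a_i^2/2\le tx_i/2\le\lambda$. So $\lambda^k\ge b^{2k-4}\lambda^2$. Also, $\sum_{k=2,4,\dots}1/k!<1$. The expectation of~\eqref{eq:chi} is therefore at most
\[
\E\left[\frac{b^4}{\E[\lambda^2\mid N_i,H_{-i}]}\right]
\le\frac{s'^2a_i^4}4\ \E\left[\frac1{\E[r_i^2\mid N_i,H_{-i}]}\right].
\]
Finally, $y\mapsto1/y$ is convex, so conditioning on all of $(G,H)$ can only increase the right side. Since $G$ is independent of $(r,H)$, we have $\E[r_i^2\mid G,H]=\E[r_i^2\mid H]$.
\end{proof}

\subsubsection{Mixing independent copies}
Let $\gamma_l$ be proportional to $l^{-5/4}$ for $l\ge1$, with $\sum_l\gamma_l=1/2$. Since $\sum_ll^{-5/4}\le5$, we have $\gamma_l\ge l^{-5/4}/10$.

\begin{lemma}\label{lem:mix}
Let $B^{(1)},B^{(2)},\dots$ be i.i.d.\ bounded nonnegative random variables with mean $\beta>0$. Then
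\[
\E\left[\frac1{\sum_l\gamma_l^2\,(B^{(l)})^3}\right]\le\frac{3\cdot10^5}{\beta^3}.
\]
\end{lemma}
\begin{proof}
Let $M=\sup_{y>0}\,y\Pr[B^{(1)}\ge y]^{5/6}$. Then
\[
\beta=\int_0^\infty\Pr[B^{(1)}\ge y]\,dy\le M+\int_M^\infty(M/y)^{6/5}\,dy=6M .
\]
So there is a $y>0$ for which $\delta=\Pr[B^{(1)}\ge y]$ satisfies $y\delta^{5/6}\ge\beta/7$. Let $J$ be the first index with $B^{(J)}\ge y$. It is geometric with parameter $\delta$, so $\E J^3\le6/\delta^3$ and $\E J^{5/2}\le6\delta^{-5/2}$. Keeping only the $J$-th term of the sum, the expectation in the lemma is at most
\[
\frac{100\,\E J^{5/2}}{y^3}\le\frac{600}{(y\delta^{5/6})^3}\le\frac{600\cdot7^3}{\beta^3}. \qedhere
\]
\end{proof}

\subsubsection{Proof of the lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that the tester exists, but $\Psi_\CC(40m,10^5s,\eps)>\eps$.

\paragraph{Setting up parameters:} Let $m'=20m$, $s'=20s$, $t=m'+s'$, and $S=10^5s$. In this proof, $\kappa=1/(S^2\eps)$. Since $t\le40m$, there is a prior $\pi$ on $\CC$ with the following property. If $p\sim\pi$ and $X$ is a rate-$t$ sample from $p$, then
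\[
B_i=\min\big\{\bar p_i,(\kappa v_i)^{1/3}\big\}\qquad\text{satisfies}\qquad\sum_i\E B_i>\eps .
\]
Let $x=\E p$. Choose $a_i\in[0,\E B_i]$ with $\sum_ia_i=\eps$. Then $a\le x$. Since $v_i\le1$ and $s\ge1/\eps^2$, we also have
\begin{equation}\label{eq:amax}
a_i\le\kappa^{1/3}\le\eps/2000 .
\end{equation}

We check that $s'a_i^2\le x_i$. If $x_i\le1/t$, then $s'a_i^2\le s'x_i^2\le x_i$. Otherwise, let $\nu=(X_i+1)/t$. By Fact~\ref{fact:poi}, $\E[v_i/\nu^2]=\E[p_i^2/\nu^2]\le2$. H\"older's inequality gives
\[
a_i^3\le\kappa\big(\E v_i^{1/3}\big)^3\le\kappa\,(\E\nu)^2\,\E[v_i/\nu^2]\le2\kappa(x_i+1/t)^2\le8\kappa x_i^2 .
\]
Since $a_i\le\eps$, it follows that $(s'a_i^2/x_i)^2\le8s'^2\kappa\eps=8s'^2/S^2\le1$.

\paragraph{Constructing the distributions:} Draw $p^{(1)},p^{(2)},\dots$ independently from $\pi$, and set
\[
r=\frac x2+\sum_{l\ge1}\gamma_l\,p^{(l)} .
\]
Since $\CC$ is closed and convex, $r\in\CC$. This is the only use of convexity. Define $P$, $Q$, $\mathcal D_0$, and $\mathcal D_1$ as in Lemma~\ref{lem:kl}.

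Let $\Sigma=\frac12\sum_i\sigma_ia_i$. The total masses of $P$ and $Q$ are $1+(s/m)\Sigma$ and $1-\Sigma$, and both are at least $1/2$. By the triangle inequality,
\[
\left\|\frac P{\|P\|_1}-\frac Q{\|Q\|_1}\right\|_1\ge\Big(1+\frac sm\Big)\Big(\frac\eps2-|\Sigma|\Big).
\]
By Chebyshev's inequality and~\eqref{eq:amax}, $\Pr[|\Sigma|\ge\eps/4]\le4\max_ia_i/\eps<0.01$. So with probability at least $0.99$, the normalized $P$ and $Q$ are more than $\eps/8$ apart in total variation.

\paragraph{Proof of indistinguishability:} For each $l$, draw a rate-$t$ sample $X^{(l)}$ from $p^{(l)}$. Let $v_i^{(l)}$ and $B_i^{(l)}$ be the corresponding copies of $v_i$ and $B_i$. Keep each point of $X^{(l)}$ with probability $\gamma_l$, and pool the kept points. This gives a rate-$t$ sample $H$ from $r-x/2$.

The pairs $(p^{(l)},X^{(l)})$ are independent, and $r_i^2\ge\sum_l\gamma_l^2(p_i^{(l)})^2$. Hence
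\[
\E\big[r_i^2\mid X^{(1)},X^{(2)},\dots\big]\ge\sum_l\gamma_l^2v_i^{(l)}\ge\frac1\kappa\sum_l\gamma_l^2\big(B_i^{(l)}\big)^3 .
\]
The sample $H$ is computed from the $X^{(l)}$'s and independent coins. So for $a_i>0$, Jensen's inequality and Lemma~\ref{lem:mix} give
\[
\E\left[\frac1{\E[r_i^2\mid H]}\right]\le\frac{3\cdot10^5\kappa}{(\E B_i)^3}\le\frac{3\cdot10^5\kappa}{a_i^3}.
\]
By Lemma~\ref{lem:kl},
\[
\KL(\mathcal D_1\,\|\,\mathcal D_0)\le\frac{3\cdot10^5}4\,s'^2\kappa\sum_ia_i=3\cdot10^7\,\frac{s^2}{S^2}=0.003 .
\]
Pinsker's inequality gives $\tv{\mathcal D_1-\mathcal D_0}\le0.04$.

\paragraph{Deriving a contradiction:} Put each of the two samples in random order. Run the tester on the first $m$ points of the first sample and the first $s$ points of the second. If there are too few points, return \reject. The expected sample sizes are at least $10m$ and $10s$, and $s\ge4$, so this happens with probability below $0.01$ by Fact~\ref{fact:poi}. Otherwise, the tester sees i.i.d.\ samples from the normalized vectors.

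Under $\mathcal D_0$, both distributions equal $r\in\CC$, so we accept with probability at least $0.8-0.01$. Under $\mathcal D_1$, we accept with probability at most $0.1+0.01$. This contradicts $\tv{\mathcal D_1-\mathcal D_0}\le0.04$.
\end{proof}

\subsection{Convexity is needed}
For a nonconvex model, a tester may certify that $p$ has small support without finding that support. A similar effect occurs in generalized uniformity testing~\cite{BC}.

\begin{proposition}\label{prop:nonconvex}
Fix $\eps<1/3$. On the domain $[k]\times[k]$, let $\CC$ consist of the uniform distributions on graphs of functions $[k]\to[k]$. Then $\Psi_\CC(k,k,\eps)>1/3$, but there is a $(\CC,\eps)$-augmented tester that uses $O_\eps(\sqrt k)$ samples.
\end{proposition}
\begin{proof}
Take a uniformly random function. A rate-$k$ sample misses a given row with probability $1/e$. On such a row, $\bar p_i=k^{-2}$ and $v_i=k^{-3}$. Since $\kappa\ge k^{-3}$, the minimum in Definition~\ref{def:psi} is $\bar p_i$. Thus $\Psi_\CC(k,k,\eps)\ge1/e$.

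For the tester, let $\eta$ be a small constant times $\eps^2$, and let $p'$ be the first marginal of $p$. By Fact~\ref{fact:poi}, counting collisions among $O(\sqrt k/\eta^2)$ samples estimates a squared $\ell_2$-norm $V$ to within $\eta\max\{V,1/k\}$, with probability $0.99$. Do this for $p'$, $p$, $q$, and $(p+q)/2$. Return \inacc\ unless the first two estimates lie in $(1\pm\eta)/k$. Otherwise, accept if the last two lie in $(1\pm5\eta)/k$, and reject if they do not.

Assume all four estimates are accurate. Then we do not return \inacc\ when $p\in\CC$, or \reject\ when $p=q$. If we accept, all four squared norms are $(1\pm O(\eta))/k$. The parallelogram law gives $\|p-q\|_2^2=O(\eta/k)$. Let $y_j$ be the largest probability of $p$ in row $j$. Then
\[
\sum_j(p'_j-y_j)^2\le\sum_jp'_j(p'_j-y_j)\le\|p'\|_2^2-\|p\|_2^2=O(\eta/k).
\]
By Cauchy--Schwarz, the $k$ row maxima carry all but $O(\sqrt\eta)$ of the mass of $p$, and $p$ and $q$ differ on them by $O(\sqrt\eta)$ in $\ell_1$. Hence $\tv{p-q}=O(\sqrt\eta)\le\eps$.
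\end{proof}

\section{Tight bounds for specific prediction models}\label{sec:apps}
For the Wasserstein model, fix $d\ge1$, let $n$ be a power of $2^d$, and identify $[n]$ with the regular grid of spacing $n^{-1/d}$ in $[0,1)^d$. We use the $\ell_\infty$ metric, and constants for this model may depend on $d$.

\begin{theorem}\label{thm:apps}
Let $n\ge2$, $1\le k\le n$, $\alpha\in(0,1]$, and $m\ge s$, and let $\eps$ be below a small constant. For each model below, an augmented tester with $m$ samples from $p$ and $s$ samples from $q$ exists if $s\ge C\sqrt{\Gamma(m)}/\eps^2$. For the worst-case prediction, none exists if $s\le c\sqrt{\Gamma(m)}/\eps^2$. Here $C$ and $c$ are positive constants.
\begin{enumerate}
\item[(i)] For $\tv{p-\hat p}\le\alpha$: \quad $\Gamma(m)=n+\alpha n^2/m$.
\item[(ii)] For $W_1(p,\hat p)\le\alpha$: \quad $\Gamma(m)=n+\min\{1,\alpha m^{1/d}\}\,n^2/m$.
\item[(iii)] For the mixtures of $k$ given distributions: \quad $\Gamma(m)=n+nk/m$.
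\item[(iv)] For the predicted masses of $k$ nearly equal blocks that partition $[n]$: \quad $\Gamma(m)=n+n^2/(m+k)$.
\end{enumerate}
The lower bound in (iv) holds for the model $\{p:\Phi p=\Phi u\}$, for every matrix $\Phi\in\mathbb R^{k\times n}$.
\end{theorem}

Solving $s^2\eps^4=\Gamma(s)$ gives Table~\ref{tab:main}. For each model we establish two statements about rate-$m$ samples.
\begin{itemize}
\item[(U)] Some learner outputs positive weights with $\E\sum_i\mu_i=O(1)$ and $\E\sum_ip_i^2/\mu_i^2=O(\Gamma(m))$ for all $p\in\CC$.
\item[(L)] Under some prior, the expected number of elements with $\bar p_i=\Omega(1/n)$ and $v_i=\Omega(\Gamma(m)/n^3)$ is $\Omega(n)$. The posterior may be conditioned on additional information.
\end{itemize}
By H\"older's inequality, (U) gives $\Psi_\CC=O((\kappa\Gamma)^{1/3})$. Statement (L) gives $\Psi_\CC=\Omega(\min\{1,(\kappa\Gamma)^{1/3}\})$. Changing $m$ by a constant factor changes $\Gamma(m)$ by at most that factor, so Theorem~\ref{thm:apps} follows from Theorem~\ref{thm:main}.

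Each of our hard models contains $u$. Thus a tester needs $s=\Omega(1/\eps^2)$, and Theorem~\ref{thm:main} applies after increasing $m$ and $s$ by a constant factor. The point prior at $u$ proves (L) for the term $n$ of $\Gamma$. In the lower bounds we may therefore assume $m=\Omega(\sqrt n)$ and consider only the second term. Where divisibility is needed, we leave fewer than half of the elements unused.

\subsection{Total variation and Wasserstein predictions}
The following learner is a weighted version of the augmented flattening of~\cite{AIRS}.

\begin{lemma}\label{lem:static}
Let $M_i\ge1$ satisfy $\sum_i\sqrt{M_i}=O(n)$, and write $z_i=p_i/M_i$. Given a rate-$m$ sample $X$ from $p$, let $\mu_i=\sqrt{M_i}/n+X_i/m$. Then $\E\sum_i\mu_i=O(1)$, and
\[
\E\sum_i\frac{p_i^2}{\mu_i^2}\le6n+n^2\sum_ip_i\min\{z_i,1/m\}.
\]
\end{lemma}
\begin{proof}
The first claim is immediate. If $X_i\ge1$, then $p_i^2/\mu_i^2\le6(mp_i)^2/((X_i+1)(X_i+2))$, which has expectation at most $6$. The event $X_i=0$ contributes $n^2p_iz_ie^{-mp_i}$. Since $z_i\le p_i$, we have $z_ie^{-mp_i}\le\min\{z_i,1/m\}$.
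\end{proof}

\paragraph{Upper bound for (i):} Take $M_i=1+n\hat p_i$. The elements with $p_i\le2\hat p_i$ have $z_i\le2/n$. The others have total mass at most $2\alpha$. So the last sum in Lemma~\ref{lem:static} is at most $2/n+2\alpha/m$.

\paragraph{Upper bound for (ii):} Let $B(i,\rho)$ be the open ball of radius $\rho$ around $i$, where $\rho$ ranges over the powers of two in $[n^{-1/d},1]$. Take
\[
M_i=\max\Big\{1,\ \max_\rho\frac{\hat p(B(i,\rho))}{(2\rho)^d}\Big\}.
\]
Fact~\ref{fact:max} gives $\sum_i\sqrt{M_i}=O(n)$. Let $T=\{i:z_i\ge2^{d+1}/n\}$. For $i\in T$, let $\rho_i$ be the largest allowed radius with $2(2\rho_i)^d\le z_i$. Then $\rho_i\ge z_i^{1/d}/8$ and $\hat p(B(i,\rho_i))\le p_i/2$. The function $f(y)=\max_{i\in T}(\rho_i-\|y-i\|_\infty)_+$ is $1$-Lipschitz, so
\[
\alpha\ge\E_pf-\E_{\hat p}f\ge\sum_{i\in T}\rho_i\big(p_i-\hat p(B(i,\rho_i))\big)\ge\frac1{16}\sum_{i\in T}p_iz_i^{1/d}.
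\]
Since $\min\{z,1/m\}\le z^{1/d}m^{1/d-1}$, the last sum in Lemma~\ref{lem:static} is at most $2^{d+1}/n+16\alpha m^{1/d-1}$. It is also at most $1/m$. This proves (U).

\paragraph{Lower bounds:} Let $\hat p=u$, and consider (ii). We may assume $m\le n$, since otherwise $\Gamma(m)=O(n)$. Let $b$ be the least power of $2^d$ that is at least $m$. Let $g$ be the least power of two that is at least $\max\{1,b^{-1/d}/\alpha\}$. The second term of $\Gamma(m)$ is $\Theta(n^2/(gb))$. If $g>b$, this is $O(n^2/m^2)=O(n)$, so assume $g\le b$.

Divide the grid into $b$ equal cubes, and arrange them in groups of $g$. Independently in each group, pick a uniformly random cube and move all its mass to a uniformly random point of that cube. This moves mass at most $1/g$ by distance at most $b^{-1/d}$, so the result lies in $\CC$.

Along with the sample, reveal for each group whether its chosen cube is \emph{empty}, meaning that it contains no sample point. Fix an element $i$. With probability at least $e^{-2}$, both the cube of $i$ and the chosen cube of its group are empty. In that case, the chosen point is a posteriori uniform on the empty cubes of the group. Hence $\bar p_i=1/n$ and $v_i\ge\frac b{gn}\cdot\frac1{b^2}=1/(gbn)$, which proves (L).

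For (i), take $n$ to be a power of two and $b$ the least power of two that is at least $m$. Use $b$ arbitrary equal cells in place of the cubes, and replace $b^{-1/d}$ by $1$. \qed

\subsection{Mixtures of predictions}
\paragraph{Upper bound for (iii):} We only use that $\CC$ lies in a linear subspace $V$ of dimension at most $k$. We may assume that the dimension is $k$, and delete any coordinate that vanishes on all of $V$. Let $w$ and $f_1,\dots,f_k$ be as in Fact~\ref{fact:lewis}. Then $p=\sum_j\theta_jf_j$, where $\theta_j=\sum_ip_if_j(i)/w_i$. Define the unbiased estimates
\[
\tilde\theta_j=\frac1m\sum_i\frac{X_if_j(i)}{w_i},\qquad\tilde p=\sum_j\tilde\theta_jf_j .
\]
By orthonormality,
\[
\E\sum_i\frac{(\tilde p_i-p_i)^2}{w_i}=\sum_j\Var\,\tilde\theta_j=\frac1m\sum_ip_i\sum_j\frac{f_j(i)^2}{w_i^2}=\frac km .
\]
Let $R=1+\sqrt{k/m}$. By Cauchy--Schwarz, $\E\|\tilde p\|_1\le R$. Set $\mu_i=1/n+w_i+|\tilde p_i|/R$, so that $\E\sum_i\mu_i\le3$. Since $\mu_i^2\ge w_i/n$,
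\[
\E\sum_i\frac{p_i^2}{\mu_i^2}\le2\,\E\sum_i\frac{\tilde p_i^2+(\tilde p_i-p_i)^2}{\mu_i^2}\le2nR^2+\frac{2nk}m=O(\Gamma(m)).
\]

\paragraph{Lower bound for (iii):} Let the $k$ predictions be uniform on disjoint blocks of size $n/k$. Draw the mixing weights $y$ from the Dirichlet distribution with all parameters $m/k$. The sample has size $N\le2m$ with probability at least $1/2$. If $N_j$ of its points lie in block $j$, then
\[
\E[y_j\mid X]=\frac{m/k+N_j}{m+N},\qquad
\E[y_j^2\mid X]=\frac{(m/k+N_j)(m/k+N_j+1)}{(m+N)(m+N+1)}.
\]
So when $N\le2m$, every element has $\bar p_i\ge1/(3n)$ and $v_i\ge(1+k/m)/(12n^2)$. \qed

\subsection{Predicted statistics}
\paragraph{Upper bound for (iv):} Use Lemma~\ref{lem:static} with $M_i=1+k\beta_i$, where $\beta_i$ is the predicted mass of the block containing $i$. Blocks have size at most $2n/k$, so $\sum_iM_i\le3n$. If the prediction is accurate, then $z_i\le1/k$ for all $i$. The last sum in the lemma is thus at most $\min\{1/k,1/m\}$.

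\paragraph{Lower bound for (iv):} Here the prior must satisfy $k$ arbitrary equations exactly, so we rely on the fact that Theorem~\ref{thm:main} allows correlations. Append the all-ones row to $\Phi$. Let $h=\lceil C_0(m+k)\rceil$ for a large constant $C_0$. Draw $R_1,\dots,R_h$ independently from $u$, and let $\hat u$ be their empirical distribution. Let $(y,g)$ solve the linear program
\[
\text{maximize }\sum_iy_i\qquad\text{subject to}\qquad0\le y\le\hat u,\quad0\le g\le u,\quad\Phi y=\Phi g .
\]
Our prior is the law of $p=u+(y-g)/2$. We always have $p\in\CC$ and $(u+y)/2\le p\le u+\hat u$. In particular, $\bar p_i\ge1/(2n)$.

First, $y$ has large mass. By duality, the optimum is the minimum, over $f$ in the row space of $\Phi$, of
\[
\sum_i\hat u_i(1-f_i)_++\sum_iu_i(f_i)_+\ \ge\ \int_0^1\big(\hat u\{f\le z\}+u\{f>z\}\big)\,dz .
\]
The sets $\{f>z\}$ have VC dimension at most $k+1$. By Fact~\ref{fact:vc}, with probability at least $0.9$, the integrand is at least $3/4$ for all $f$ and $z$. In that case $\sum_iy_i\ge3/4$.

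Second, the sample $X$ does not locate this mass. Let $T(X)=\{i:v_i\ge1/(640nh)\}$. We can generate $X$ by thinning a rate-$m$ sample from $u+\hat u$, whose points from $\hat u$ are obtained by drawing uniform indices in $[h]$. This larger sample has at most $20m$ points with probability at least $0.9$. Condition on such a sample and on the indices drawn. There are now at most $2^{20m}$ possible values of $X$, and the $R_j$'s whose indices were not drawn are still independent and uniform.

Take a possible $X$ with $|T(X)|\le n/4$. By Hoeffding's inequality, more than $3h/8$ of these $R_j$'s fall in $T(X)$ with probability at most $e^{-h/32}$. Also, $20m\le h/8$. A union bound shows that, with probability at least $0.9$, every such $X$ has $\hat u(T(X))\le1/2$.

Suppose these three events hold and $|T(X)|\le n/4$. Then $y$ has mass at least $1/4$ outside $T(X)$, on at most $h$ elements. Hence $\sum_{i\notin T(X)}p_i^2\ge1/(64h)$. On the other hand,
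\[
\E\sum_{i\notin T(X)}p_i^2=\E\sum_{i\notin T(X)}v_i\le\frac1{640h},
\]
so this happens with probability at most $0.1$. Therefore $|T(X)|>n/4$ with probability at least $0.6$. This proves (L), and completes the proof of Theorem~\ref{thm:apps}. \qed

\appendix
\section{Background and existing results}\label{sec:facts}

\begin{fact}[Poisson moments and tails; see, e.g., \cite{CDVV}]\label{fact:poi}
Let $X\sim\Poi(\lambda)$ and $Y\sim\Poi(\lambda')$ be independent.
\begin{itemize}
\item $X(X-1)$ has mean $\lambda^2$ and variance $2\lambda^2+4\lambda^3$.
\item $(X-Y)^2-X-Y$ has mean $(\lambda-\lambda')^2$ and variance $2(\lambda+\lambda')^2+4(\lambda+\lambda')(\lambda-\lambda')^2$.
\item $\E[\lambda^2/((X+1)(X+2))]\le1$, and $\Pr[X\le\lambda-y]\le e^{-y^2/(2\lambda)}$ for $y>0$.
\end{itemize}
\end{fact}

\begin{fact}[Minimax theorem~\cite{Fan}]\label{fact:minimax}
Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. If $f:\mathcal X\times\mathcal Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_x\sup_yf(x,y)=\sup_y\min_xf(x,y)$.
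\end{fact}

\begin{fact}[Lewis's change of density~\cite{Lew}]\label{fact:lewis}
Let $V\subseteq\mathbb R^n$ be a $k$-dimensional subspace on which no coordinate vanishes identically. There are a positive probability vector $w$ and a basis $f_1,\dots,f_k$ of $V$ such that the basis is orthonormal for $\langle f,g\rangle=\sum_if(i)g(i)/w_i$, and $\sum_jf_j(i)^2=kw_i^2$ for every $i$.
\end{fact}

\begin{fact}[Uniform convergence; see~\cite{DL}]\label{fact:vc}
Let $\hat u$ be the empirical distribution of $h$ independent samples from $u$. For a family of sets of VC dimension $k\ge1$, we have $\E\sup_T|\hat u(T)-u(T)|=O(\sqrt{k/h})$. The sets $\{f>0\}$, for $f$ in a $k$-dimensional space of functions, have VC dimension at most $k$.
\end{fact}

\begin{fact}[Hardy--Littlewood maximal inequality]\label{fact:max}
For the numbers $M_i$ defined in the upper bound for Theorem~\ref{thm:apps}(ii), and every $y\ge1$, we have $|\{i:M_i>y\}|\le3^dn/y$.
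\end{fact}
\begin{proof}
Each such $i$ is the center of a ball with $\hat p(B(i,\rho))>y(2\rho)^d$. Choose a disjoint subfamily greedily, in decreasing order of radius. Its triples cover all the centers. The triple of a chosen ball contains at most $(6\rho)^dn\le3^dn\,\hat p(B(i,\rho))/y$ grid points. Summing over the chosen balls gives the claim.
\end{proof}

\end{document}
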